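# Limits of Well-Conditioning in the Nearest Correlation Matrix Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Qi [12] showed that the nearest correlation matrix problem satisfies primal and dual nondegeneracy and the primal and dual strong second-order sufficient conditions (SSOSC). We show that these four conditions do not make the rank of the solution easy to identify. We construct instances of order $n$, with entries of $O(\log n)$ bits, that are strictly complementary and whose generalized KKT Jacobians have condition numbers bounded by an absolute constant. Nevertheless, their complementarity gap is at most $2^{-2^{n/4-5}}$. For data of this size the gap is always at least $2^{-n^{O(n)}}$. On instances with the same regularity, deciding whether the solution has rank $n-2$ or $n-3$ is as hard as PosSLP, the problem of deciding the sign of an integer given by an arithmetic circuit. Finally, we allow the quadratic term to be an orthogonal projector, so that the dual SSOSC is lost. Deciding the sign of an affine function of the solution is then equivalent to general semidefinite feasibility, even when the other three conditions hold.

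**Key words:** Nearest correlation matrix, constraint nondegeneracy, strong regularity, strict complementarity, arithmetic circuits.

**AMS subject classification:** 90C22, 90C31, 90C60, 68Q17

## 1 Introduction

The stability of convex quadratic semidefinite programming (QSDP) is well understood through the work of Sun [15], Chan and Sun [3], and Qi [12]. Its model example is a problem over the set of correlation matrices,
$$\mathcal E:=\{X\in\mathcal S^n_+\mid \operatorname{diag}(X)=e\},$$
where $e$ is the vector of all ones. Given $G\in\mathcal S^n$ and a self-adjoint positive semidefinite operator $\mathcal Q$, consider
$$(QSDP)\qquad \min\ \tfrac12\langle X-G,\mathcal Q(X-G)\rangle\quad\text{s.t.}\quad X\in\mathcal E. \tag{1}$$
When $\mathcal Q$ is the identity, this is the nearest correlation matrix problem of Higham [5]:
$$(NCM)\qquad \min\ \tfrac12\|X-G\|^2\quad\text{s.t.}\quad X\in\mathcal E. \tag{2}$$

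For every $G$, problem (2) satisfies primal and dual nondegeneracy and the primal and dual SSOSC [12, Cor. 3.11]. In [12] this is taken as evidence that (2) is well-conditioned, and it is related to the efficiency of the path-following methods in [17, 18]. We ask how much further this conclusion can be taken.

Our first question concerns strict complementarity, which is used in much of the analysis in [17] and is not among the four conditions. It can fail over $\mathcal E$; see [4] for linear objectives. When it holds at the KKT triple $(\bar X,\bar y,\bar S)$, its margin is the smallest eigenvalue of $\bar X+\bar S$. Can this margin be bounded below by $2^{-p}$, with $p$ polynomial in the input size?

Our second question concerns exact computation. The matrix $\bar X$ can be approximated in polynomial time. Do the four conditions also make it easy to find its rank?

For general semidefinite programming (SDP), there are known obstructions to both. Khachiyan's example produces doubly exponential numbers [11, 14], and Tarasov and Vyalyi [16] reduced the comparison of arithmetic circuits to SDP feasibility. These constructions place the computation in the constraints. In (2), the constraints and the quadratic term are fixed, and $G\mapsto\bar X$ is nonexpansive. We show that $G$ alone can encode an arbitrary computation, with the following consequences.

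- The margin can be positive and at most $2^{-2^{n/4-5}}$, for data of $O(\log n)$ bits and generalized Jacobians of bounded condition number. The top exponent is optimal up to a factor $O(\log n)$ (Thm. 3.5). On these instances, feasible path-following by line segments in a fixed wide neighborhood needs exponentially many steps to reduce the duality measure to the square of the margin (Cor. 3.6).
- On instances with the same regularity, determining the rank of $\bar X$, or the sign of one entry, is PosSLP-hard (Thm. 3.7).
- If $\mathcal Q$ may be an orthogonal projector, then deciding the sign of an affine function of $\bar X$ is equivalent to SDP feasibility, even for strongly regular instances (Thm. 3.9).

We know of no earlier lower bounds of these kinds for (2).

Section 2 collects the tools. Section 3 gives the construction and the lower bounds. Section 4 compares them with quadratic programming and linear SDP, and Section 5 concludes.

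## 2 Regularity Conditions, Root Bounds and Layered Circuits

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\circ$ for the entrywise product, $e_i$ for a unit vector, and $\Pi$ for the projection onto $\mathcal S^n_+$. We put $a^+:=\max\{a,0\}$. All constants in $O(\cdot)$ are absolute. A vector is $O(a)$ if its norm is.

### 2.1 Regularity Conditions

The KKT conditions of (1) are
$$\mathcal Q(X-G)-\operatorname{Diag}(y)-S=0,\quad X\in\mathcal E,\quad S\succeq0,\quad XS=0. \tag{3}$$
They are solvable because $\mathcal E$ is compact and contains $I$. We use the four regularity conditions only through the following characterizations at a KKT triple $(\bar X,\bar y,\bar S)$.

**(R1)** Primal nondegeneracy means that $\operatorname{Diag}(y)\bar X=0$ forces $y=0$. It always holds, since $\operatorname{diag}(\bar X)=e$.

**(R2)** Dual nondegeneracy holds if and only if the system $\mathcal Q(H)=0$, $\operatorname{diag}(H)=0$, $\bar SH=0$ has only the solution $H=0$ in $\mathcal S^n$ [12, Prop. 3.5]. It is equivalent to the primal SSOSC [12, Thm. 3.7] and, given (R1), to strong regularity [12, Thm. 3.14].

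**(R3)** Given (R1), the dual SSOSC holds if and only if $\mathcal Q$ is positive definite [12, Thm. 3.10].

A strongly regular KKT triple is isolated, and so it is unique by convexity.

For (2), put $\bar Z:=\bar X-\bar S=G+\operatorname{Diag}(\bar y)$. Then (3) says that $\bar X=\Pi(\bar Z)$, $\bar S=\Pi(-\bar Z)$ and $\operatorname{diag}(\bar X)=e$. *Strict complementarity* means that $\bar Z$ is nonsingular. The *complementarity gap*, $\operatorname{gap}(G)$, is the smallest modulus of a nonzero eigenvalue of $\bar Z$.

The KKT mapping of (2) is
$$F(X,y,S):=\big(X-G-\operatorname{Diag}(y)-S,\ \operatorname{diag}(X)-e,\ X-\Pi(X-S)\big).$$
The next lemma is a quantitative form of the nonsingularity result of Qi and Sun [13].

**Lemma 2.1** *Every $W$ in Clarke's generalized Jacobian $\partial F(\bar X,\bar y,\bar S)$ has operator norm $O(1)$, and its inverse has operator norm $O(1+\|\bar Z\|_2)$.*

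**Proof.** There is $V\in\partial\Pi(\bar Z)$, of norm at most one, such that
$$W(U,h,T)=\big(U-\operatorname{Diag}(h)-T,\ \operatorname{diag}(U),\ U-V(U-T)\big).$$
Denote this triple by $(R_1,r,R_2)$ and put $H:=\operatorname{Diag}(h)$. Then $U=R_2+V(R_1+H)$, so
$$\operatorname{diag}(V(H))=r-\operatorname{diag}(R_2+V(R_1)).$$
Let $\widetilde H$ represent $H$ in an orthonormal eigenbasis of $\bar Z$, with eigenvalues $\lambda_i$. The formula for $\partial\Pi$ in [15, Prop. 2.2] gives
$$\langle H,V(H)\rangle\ \ge\sum_{(\lambda_i,\lambda_j)\ne(0,0)}\frac{\lambda_i^++\lambda_j^+}{|\lambda_i|+|\lambda_j|}\widetilde H_{ij}^2\ \ge\ \frac{\operatorname{Tr}(\bar XH^2)}{\|\bar Z\|_2}=\frac{\|h\|^2}{\|\bar Z\|_2}.$$
Hence $\|h\|\le\|\bar Z\|_2(\|R_1\|+\|r\|+\|R_2\|)$. The bounds on $U$ and on $T=U-H-R_1$ follow. $\square$

We call $G$ *benign* if it has unit diagonal, its entries lie in $[-1,1]$, strict complementarity holds, and $\|\bar Z\|_2\le3$. For benign $G$, all elements of $\partial F(\bar X,\bar y,\bar S)$ have condition number $O(1)$.

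### 2.2 Root Bounds

**Lemma 2.2** *Let $\mathcal P$ consist of $s$ integer polynomials in $\nu$ variables, of degree at most $d\ge2$, with coefficients of at most $\beta$ bits. Let $\Omega\neq\emptyset$ be defined by sign conditions on members of $\mathcal P$. There is a bound $R=2^{(\beta+\log s)d^{O(\nu)}}$ with the following properties.*

*(i) $\Omega$ contains a point of norm at most $R$.*

*(ii) If $f\in\mathcal P$ equals a nonzero constant on $\Omega$, that constant has modulus at least $1/R$.*

Part (i) is the ball theorem of Basu and Roy [2]. Part (ii) follows from it by adding a variable $u$ and the equation $uf=1$.

The lemma applies to semidefinite constraints. Indeed, $X\succeq0$ if and only if $E_i(X)\ge0$ for every $i$, where $E_i(X)$ is the sum of the principal minors of order $i$.

### 2.3 Layered Circuits

A straight-line program starts from $a_0=1$ and forms each of $a_1,\dots,a_L$ as a sum, difference or product of two earlier terms. PosSLP is the problem of deciding whether its value $a_L$ is positive. Polynomial time with a PosSLP oracle captures polynomial time with unit-cost rational arithmetic and comparisons [1]. No polynomial-time algorithm for PosSLP is known.

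For $u,v\in\mathbb R^c$, put $\pi(u,v):=u\circ v$. A *layered circuit* of depth $d$ consists of integer matrices $M_\ell$ of size $2c_\ell\times c_{\ell-1}$, where $c_0=1$ and $c_d\ge2$. It computes
$$p_0=1,\qquad q_\ell=M_\ell p_{\ell-1},\qquad p_\ell=\pi(q_\ell),\qquad \ell=1,\dots,d.$$
Its *output* $(o_1,o_2)$ consists of the first two entries of $p_d$.

The circuit is *balanced* if each $M_\ell^TM_\ell$ is a positive integer $K_\ell$ times a diagonal $0/1$ matrix. In that case
$$M_\ell M_\ell^TM_\ell=K_\ell M_\ell. \tag{4}$$
Its *height* $\Lambda$ is the maximum of $2$, $\|(o_1,o_2)\|$, and all $K_\ell$ and $\|q_\ell\|$.

**Lemma 2.3** *From a straight-line program of length $L$ and value $J$, one can construct in polynomial time a balanced circuit with output $(2J-1,\,14(J-1))$. It satisfies $d=O(L)$, $\sum c_\ell=O(L^3)$, $K_\ell=O(L)$ and $\log\Lambda=O(2^L)$, and its matrices have entries of modulus at most $2$.*

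**Proof.** Append a constant number of instructions that compute the two outputs, and let $d$ be the new length. Let layer $\ell$ compute $(a_0,\dots,a_\ell)$, with the two outputs listed first in the last layer. Each entry has the form $a_i\cdot a_0$, $(a_i\pm a_j)\cdot a_0$ or $a_i\cdot a_j$. Thus $M_\ell$ has at most $2(d+1)$ rows, each of $\ell_1$-norm at most $2$.

Put $K:=8(d+1)$. The integer matrix $KI-M_\ell^TM_\ell$ is diagonally dominant with nonnegative diagonal. It is therefore a sum of matrices $ff^T$ with $f$ of the form $e_i$ or $e_i\pm e_j$. Taking traces shows that there are at most $K(d+1)$ terms.

For each term, add to layer $\ell$ a product with factors $f^Tp_{\ell-1}$ and $0$. Leave this product unused by giving the next matrix, if there is one, a zero column. The resulting circuit is balanced with $K_\ell=K$. Finally, $|a_i|\le2^{2^i}$ bounds the height. $\square$

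## 3 Lower Bounds

### 3.1 The Construction

We store the values of a circuit in one eigenvector of $\bar S$. The diagonal constraint makes the eigenvector equation cubic, and this cubic term performs the multiplications. Since $G$ is symmetric, each layer also acts back on its predecessor. Identity (4) reduces this feedback to a positive scalar factor.

A chain of squarings first makes the signal so small that higher-order terms cannot change the answer. The use of Taylor expansions at doubly exponentially small scales to simulate arithmetic also appears in Miltzow and Schmiermann [8].

Put
$$\chi_0:=(1,1,1,1)^T,\quad \chi_1:=(1,1,-1,-1)^T,\quad\chi_2:=(1,-1,1,-1)^T,\quad \chi_3:=\chi_1\circ\chi_2 .$$
A *cell* is a group of four indices.

We begin with a *detector* on two cells, which turns the output into the sign of an eigenvalue. Let
$$\Gamma_0:=I,\quad \Gamma_1:=\frac1{16}\begin{bmatrix}-7&25\\25&-7\end{bmatrix},\quad \Gamma_2:=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad\Gamma_3:=\frac1{16}\begin{bmatrix}39&0\\0&23\end{bmatrix},$$
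and $\Gamma:=\frac14\sum_j\Gamma_j\otimes\chi_j\chi_j^T\in\mathcal S^8$. Then $\Gamma$ acts as $\Gamma_j$ on $\mathbb R^2\otimes\chi_j$. Its diagonal entries equal $3/4$, and all its entries have modulus at most $62/64$.

For $\eta\in\mathbb R^2$, put $\psi(\eta):=\operatorname{diag}\Pi(\operatorname{Diag}(\eta)-\Gamma_1)$.

**Lemma 3.1** *For each $a\in\mathbb R^2$, the equation*
$$\eta=a+\tfrac14(\psi(\eta)-e)+\tfrac14\eta_1^+e_1 \tag{5}$$
*has a unique solution $\eta(a)$. It is continuous in $a$ and satisfies $\|\eta(a)\|\le2\|a\|$. For small $a$,*
$$\eta_1-\tfrac7{24}\eta_1^+=\tfrac1{42}(49a_1-a_2)+O(\|a\|^2). \tag{6}$$

**Proof.** The matrix $-\Gamma_1$ has eigenvalues $2$ and $-9/8$, with eigenvectors $(1,-1)$ and $(1,1)$. Thus $\psi(0)=e$. Since $\psi$ is nonexpansive, the right side of (5) is a contraction in $\eta$ with constant $1/2$. This gives existence, uniqueness, continuity and the norm bound.

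The projection $\Pi$ is smooth near the nonsingular matrix $-\Gamma_1$. The divided difference of $\lambda\mapsto\lambda^+$ at its two eigenvalues is $16/25$. Hence
$$\psi'(0)\eta=\tfrac14(\eta_1+\eta_2)(1,1)^T+\tfrac8{25}(\eta_1-\eta_2)(1,-1)^T.$$
So $I-\psi'(0)/4$ has eigenvalue $7/8$ on $(1,1)$ and $21/25$ on $(1,-1)$. The first row of its inverse is $(49,-1)/42$. Expanding $\psi$ in (5) and applying this row gives (6). $\square$

Now take a balanced circuit of depth $d$. Place before it $k\ge2$ *squaring layers*, each with $c_\ell=1$, $M_\ell=(1,1)^T$ and $K_\ell=2$. Number all layers $1,\dots,D$, where $D:=k+d$. Put $M_{D+1}:=[I_2\ \ 0]$, $K_{D+1}:=1$ and $q_{D+1}:=M_{D+1}p_D=(o_1,o_2)^T$.

The *core* consists of a source index $0$ and one cell for each product in layers $1,\dots,D$. It has $N:=1+4\sum_{\ell=1}^D c_\ell$ indices. With the two detector cells, there are $n:=N+8$ indices. Let $\mathbf 1\in\mathbb R^n$ be the indicator vector of the core, and put $b:=1/(N-1)\le1/4$.

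Define matrices $U_\ell$ and $V_\ell$ with $n$ rows as follows. Each column is supported on one cell.

- For $\ell\le D$, the columns of $U_\ell$ are $\chi_1$ on each cell of layer $\ell$, followed by $\chi_2$ on each of these cells.
- For $\ell\le D$, the columns of $V_\ell$ are $\chi_3$ on each cell of layer $\ell$.
- The columns of $U_{D+1}$ are $\chi_0$ on each detector cell.

All these columns have norm $2$. They are orthogonal to each other, to $\mathbf 1$, and to $e_0$. Put $A_\ell:=M_\ell/(8K_\ell)$ and
$$B:=-\frac14\sum_{\ell=2}^{D+1}\big(U_\ell A_\ell V_{\ell-1}^T+V_{\ell-1}A_\ell^TU_\ell^T\big),\qquad B_0:=-t\big((U_1e)e_0^T+e_0(U_1e)^T\big).$$

Here $t>0$ is a sufficiently small rational *absolute* constant. The constants in $O(\cdot)$ in the estimates of this subsection do not depend on $t$, $k$ or the circuit. So one value of $t$ meets all the smallness requirements below.

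The summands of $B$ act on mutually orthogonal subspaces, so $\|B\|_2=\max_\ell\|A_\ell\|_2\le1/8$. Also $B\mathbf 1=0$, and both $B$ and $B_0$ have zero diagonal. Our instance is
$$G:=\begin{bmatrix}(1+2b)I_N-2b\,ee^T&0\\0&\Gamma+\frac14I_8\end{bmatrix}+B+B_0. \tag{7}$$
It has unit diagonal and entries in $[-1,1]$.

Let $\mathcal H\subset\mathbb R^n$ be the space of vectors that are constant on each detector cell. For $h\in\mathcal H$, let $\zeta\in\mathbb R^2$ list these two constants, and put
$$z:=\mathbf 1+h,\qquad \xi:=2b\mathbf 1^Th+b\|h\|^2,\qquad \eta:=\eta(b\,\zeta\circ\zeta).$$
With $\varphi(\sigma):=3\sigma^2+\sigma^3$, consider the system
$$(2+\xi)h_i+(Bh)_i+(B_0z)_i=b\varphi(h_i)-b\|h\|^2\qquad(i\text{ in the core}), \tag{8}$$
$$(2+b+\xi-\eta_c)h_i+(Bh)_i=0\qquad(i\text{ in detector cell }c). \tag{9}$$

**Lemma 3.2** *The system (8), (9) has a solution $h\in\mathcal H$ with $\|h\|\le4t$. For this solution and the matrix (7), the following hold.*

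*(i) One eigenvalue of $\bar Z$ is $-\eta_1$. The other $n-1$ have modulus in $[1/2,3]$, and exactly two of them are negative.*

*(ii) If $j$ lies in the first detector cell, then $G_{0j}=0$ and $\bar X_{0j}=bz_0\zeta_1$.*

**Proof.** Let $h\in\mathcal H$ with $\|h\|\le4t$. Since $b\sqrt N\le1$, we have $\xi=O(t)$ and $b\|h\|^2\mathbf 1=O(t^2)$. Also $\eta=O(t^2)$. The system therefore has the form
$$(2I+bP+B)h=-B_0\mathbf 1+O(t^2),$$
where $P$ is the coordinate projector onto the detector. The right side lies in $\mathcal H$ and is continuous in $h$. The matrix on the left preserves $\mathcal H$ and is $\succeq I$. Since $\|B_0\mathbf 1\|=2\sqrt2\,t$, Brouwer's theorem gives a solution in the ball of radius $4t$.

Define $y_i:=-bz_i^2$ on the core and $y_i:=-\frac14-\eta_c$ on detector cell $c$. Put
$$Z:=G+\operatorname{Diag}(y),\qquad \rho:=b\|z\|^2=1+b+\xi .$$
A core row of $Zz+\rho z$ equals
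$$(2+3b+\xi)(1+h_i)-2b(N+\mathbf 1^Th)-b(1+h_i)^3+(Bh)_i+(B_0z)_i .$$
This vanishes by (8) and $bN=1+b$. The detector rows vanish by (9). Thus $Zz=-\rho z$.

The matrix $Z$ preserves $\mathcal H$ and the three detector subspaces $\mathbb R^2\otimes\chi_j$, $j=1,2,3$. On $\mathcal H$, it is within $1/8+O(t)$ in spectral norm of $((1+b)I_N-2b\,ee^T)\oplus I$. The latter has the simple eigenvalue $-(1+b)$, and its other eigenvalues are $1$ and $1+b$. Hence $-\rho$ is the only negative eigenvalue of $Z$ on $\mathcal H$, and all eigenvalues there have modulus in $[1/2,3]$.

On $\mathbb R^2\otimes\chi_j$, the matrix $Z$ acts as $\Gamma_j-\operatorname{Diag}(\eta)$. This contributes the eigenvalue $-\eta_1$ and five eigenvalues within $O(t^2)$ of $-2$, $9/8$, $1$, $39/16$ and $23/16$. So $Z$ has the spectrum described in (i), and
$$\Pi(-Z)=bzz^T+\Big(0\oplus\tfrac14\big[\Pi(\operatorname{Diag}(\eta)-\Gamma_1)\otimes\chi_1\chi_1^T+\eta_1^+e_1e_1^T\otimes\chi_2\chi_2^T\big]\Big).$$

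By (5), the diagonal of this matrix is $-y$. Therefore $\Pi(Z)=Z+\Pi(-Z)$ has unit diagonal, which proves $Z=\bar Z$. Reading off the entry $(0,j)$ gives (ii). $\square$

Define the *signal* entering layer $\ell$ by $x_\ell:=U_\ell^Th/4$. In particular, $x_{D+1}=\zeta$.

**Lemma 3.3** *We have $x_1=\varepsilon_1(e+O(t))$ with $0<\varepsilon_1\le t$. For $1\le\ell\le D$, there is a scalar $g_\ell\in(0,1/16]$ such that*
$$x_{\ell+1}=g_\ell\Big(M_{\ell+1}\pi(x_\ell)+O\big(K_{\ell+1}\|x_\ell\|^3\big)\Big). \tag{10}$$

**Proof.** On a core cell, write $h=\sigma\chi_0+r$ with $r=u\chi_1+v\chi_2+w\chi_3$, and put $m:=|u|+|v|+|w|$. Entrywise,
$$\varphi(h)=\varphi(\sigma)\chi_0+\varphi'(\sigma)r+3(1+\sigma)\,r\circ r+r\circ r\circ r,$$
$$r\circ r=(u^2+v^2+w^2)\chi_0+2vw\chi_1+2uw\chi_2+2uv\chi_3 .$$

Let $f(\sigma):=(2+\xi)\sigma-b\varphi(\sigma)$. The vectors $Bh$ and $B_0z$ have no $\chi_0$-component on a core cell. So the $\chi_0$-component of (8) is
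$$f(\sigma)=-b\|h\|^2+O(bm^2).$$
We have $f(0)=0$ and $f'\ge1$ on $[-1/4,1/4]$. Hence $f(\sigma_0)=-b\|h\|^2$ for a unique $\sigma_0$ in this interval, and
$$\sigma_0=O(t^2),\qquad\sigma-\sigma_0=O(bm^2).$$
The number $\sigma_0$ is the same for all core cells.

Put $w_\ell:=V_\ell^Th/4$ and $\omega_\ell:=f'(\sigma_0)=2+O(t)$ for $\ell\le D$. Put $w_{D+1}:=0$ and $\omega_{D+1}:=2+b+\xi$. The $\chi_1$- and $\chi_2$-components of $r\circ r\circ r$ are cubic forms that vanish when $u=v=0$, so they are $O(m^2(|u|+|v|))$. The remaining components of (8), together with (9), now give
$$\omega_\ell x_\ell=A_\ell w_{\ell-1}+O\big(\|x_\ell\|(\|x_\ell\|+\|w_\ell\|)\big),\qquad 2\le\ell\le D+1, \tag{11}$$
$$\omega_\ell w_\ell=A_{\ell+1}^Tx_{\ell+1}+6b(1+\sigma_0)\pi(x_\ell)+O\big(b(\|x_\ell\|+\|w_\ell\|)^3\big),\qquad1\le\ell\le D. \tag{12}$$
The constants do not depend on the width of the layer, because $\|a\circ a'\|\le\|a\|\|a'\|$.

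All $x_\ell$ and $w_\ell$ are $O(t)$. For $\ell=1$, equation (11) holds with $tz_0e$ in place of $A_\ell w_{\ell-1}$. This proves the first claim, with $\varepsilon_1:=tz_0/\omega_1$.

For small $t$, equation (11) gives $\|x_{\ell+1}\|\le\|w_\ell\|/8$. Substituting this in (12) gives $\|w_\ell\|=O(b\|x_\ell\|^2)$ for every $\ell$. The error in (11) at level $\ell+1$ is therefore $O(\|x_{\ell+1}\|^2)$, which is $O(b\|x_\ell\|^3)$.

Write $A:=A_{\ell+1}$ and $K:=K_{\ell+1}$. By (4), $AA^TA=A/(64K)$. Multiply (12) by $A$ and use (11) to eliminate $x_{\ell+1}$. Solving for $Aw_\ell$ and using (11) again yields
$$x_{\ell+1}=\frac{6b(1+\sigma_0)}{\omega_\ell\omega_{\ell+1}-1/(64K)}\,A\pi(x_\ell)+O(b\|x_\ell\|^3).$$
For small $t$, the fraction lies in $[b,2b]$. Let $g_\ell$ be this fraction divided by $8K$. Then (10) follows. $\square$

**Proposition 3.4** *There is an absolute constant $C_0$ with the following property. Take a balanced circuit of depth $d$ and height $\Lambda$ whose output satisfies $o_1\ne0$ and $49o_1^2\ne o_2^2$. Suppose $k\ge2$ and $2^k\ge C_0(d+2)\log_2\Lambda$. Then, for the matrix (7):*

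*(i) $G$ is benign and $\operatorname{gap}(G)\le2^{-2^k}$;*

*(ii) $\operatorname{rank}\bar X=n-3$ if $49o_1^2>o_2^2$, and $\operatorname{rank}\bar X=n-2$ otherwise;*

*(iii) for $j$ in the first detector cell, $\bar X_{0j}$ has the sign of $o_1$ and modulus at most $2^{-2^k}$.*

**Proof.** Put $\delta:=2^{-2^k}$. We choose scales $\varepsilon_\ell>0$ and write $x_\ell=\varepsilon_\ell(q_\ell+\Delta_\ell)$, starting from Lemma 3.3.

For $\ell<k$ we have $q_\ell=q_{\ell+1}=e$, and we set $\varepsilon_{\ell+1}:=g_\ell\pi(x_\ell)$. If $\|\Delta_\ell\|\le1/2$, then $\varepsilon_\ell^2/4\le\pi(x_\ell)\le9\varepsilon_\ell^2/4$. Hence (10) gives
$$0<\varepsilon_{\ell+1}\le\varepsilon_\ell^2,\qquad\Delta_{\ell+1}=O(\varepsilon_\ell).$$
By induction, $\varepsilon_k\le t^{2^{k-1}}$ and $\Delta_k=O(t^{2^{k-2}})$. For small $t$, both $\varepsilon_k$ and $\|\Delta_k\|$ are at most $\delta$.

For $k\le\ell\le D$, set $\varepsilon_{\ell+1}:=g_\ell\varepsilon_\ell^2\le\delta^2$. If $\|\Delta_\ell\|\le1$, then (10) gives
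$$\Delta_{\ell+1}=M_{\ell+1}\big(\pi(q_\ell+\Delta_\ell)-\pi(q_\ell)\big)+O(\Lambda^4\varepsilon_\ell).$$
Thus $\|\Delta_{\ell+1}\|\le C\Lambda^4\max\{\|\Delta_\ell\|,\delta\}$ for an absolute constant $C\ge1$. If $C_0$ is large, induction shows that all these errors are at most $(C\Lambda^4)^{d+1}\delta\le1/2$.

In particular, $\zeta_1$ has the sign of the nonzero integer $o_1$, and $\|\zeta\|\le2\Lambda\delta^2\le\delta$. Since $z_0=1+O(t)$, Lemma 3.2(ii) proves (iii).

Applying (6) with $a=b\,\zeta\circ\zeta$ gives
$$\eta_1-\tfrac7{24}\eta_1^+=\frac{b\varepsilon_{D+1}^2}{42}\Big(49o_1^2-o_2^2+O\big((C\Lambda^4)^{d+2}\delta\big)\Big).$$
For large $C_0$, the error in parentheses has modulus below $1/2$. So $\eta_1$ has the sign of the nonzero integer $49o_1^2-o_2^2$. Also $|\eta_1|\le2b\|\zeta\|^2\le\delta$. Parts (i) and (ii) follow from Lemma 3.2(i). $\square$

### 3.2 The Nearest Correlation Matrix Case

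Let $G_k$ be the matrix (7) with $k$ squaring layers, for the circuit of depth one whose matrix is $(1,1,1,1)^T$. The output of this circuit is $(1,1)$, and $G_k$ has order $4k+17$.

**Theorem 3.5**

*(i) For every sufficiently large $n$, there is a benign $G\in\mathcal S^n$ with rational entries of $O(\log n)$ bits and*
$$\operatorname{gap}(G)\le2^{-2^{n/4-5}}.$$

*(ii) If $n\ge2$ and $G\in\mathcal S^n$ has rational entries of at most $\beta$ bits, then $\operatorname{gap}(G)\ge2^{-\beta n^{O(n)}}$.*

**Proof.** (i) Take $k:=\lfloor(n-17)/4\rfloor\ge n/4-5$ and apply Proposition 3.4 to $G_k$. Append an identity block of order at most three. This only adds eigenvalues equal to $1$ to $\bar Z$.

(ii) We describe the KKT conditions with $2n$ variables. For $y,c\in\mathbb R^n$, put
$$Z:=G+\operatorname{Diag}(y),\qquad X:=\sum_{j=1}^{n}c_jZ^{j-1},\qquad S:=X-Z.$$
Let $\Omega$ be defined by $\operatorname{diag}(X)=e$, $XS=0$, $E_i(X)\ge0$ and $E_i(S)\ge0$ for all $i$. By interpolation, $\Pi(\bar Z)$ is a polynomial in $\bar Z$ of degree below $n$, so $\Omega\ne\emptyset$. By uniqueness of the KKT triple, $y=\bar y$ throughout $\Omega$.

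These $O(n^2)$ polynomials have degree at most $n^2$. After denominators are cleared, their coefficients have $\beta n^{O(1)}$ bits. If $r:=\operatorname{rank}\bar Z$, then $E_r(Z)$ equals on $\Omega$ the product of the nonzero eigenvalues of $\bar Z$. By Lemma 2.2, this product has modulus at least $2^{-\beta n^{O(n)}}$.

Finally, (3) gives $\bar y=\operatorname{diag}(\bar X(\bar X-G))$. So every eigenvalue of $\bar Z$ has modulus at most $2^\beta n^{O(1)}$, and the claim follows. $\square$

We next draw a consequence for path-following. For $0<\theta\le1$, let $\mathcal N(\theta)$ be the wide neighborhood of the central path of (2). It consists of the triples satisfying
$$X,S\succ0,\quad\operatorname{diag}(X)=e,\quad X-G-\operatorname{Diag}(y)=S,\quad\lambda_{\min}(XS)\ge\theta\mu,$$
where $\mu:=\langle X,S\rangle/n$.

Monteiro and Wright [10] showed that failure of strict complementarity obstructs superlinear convergence for a class of interior-point methods. The same mechanism acts on our strictly complementary instances for exponentially many steps.

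**Corollary 3.6** *Let $G$ be as in Theorem 3.5(i), and put $\gamma:=\operatorname{gap}(G)$ and $T:=1225n^3/\theta^2$. Suppose a segment in $\mathcal N(\theta)$ joins points with duality measures $1\ge\mu_0\ge\mu_1\ge\gamma^2$. Then $\mu_1\ge\mu_0/T^2$. Consequently, every polygonal path in $\mathcal N(\theta)$ from $\mu=1$ to $\mu=\gamma^2$ has at least $2^{n/4-5}/\log_2T$ segments.*

**Proof.** At a point of $\mathcal N(\theta)$, we have $S-\bar S=X-\bar X-\operatorname{Diag}(y-\bar y)$. Therefore
$$n\mu=\|X-\bar X\|^2+\langle X,\bar S\rangle+\langle\bar X,S\rangle, \tag{13}$$
$$y-\bar y=\operatorname{diag}\big(\bar X(X-\bar X)-\bar XS\big).$$
Also $\|\bar XS\|^2\le\|\bar X\|_2\|S\|_2\langle\bar X,S\rangle$. Since $G$ is benign, $\Delta:=\|S-\bar S\|$ satisfies
$$\Delta\le4\sqrt{n\mu}+\sqrt{3(3+\Delta)n\mu}\le7\sqrt{n\mu}+\tfrac12\Delta+\tfrac32n\mu .$$
For $\mu\le1$, both $\|X-\bar X\|$ and $\|S-\bar S\|$ are thus at most $17n\sqrt\mu$.

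Let $v$ be a unit vector with $v^T(\bar X+\bar S)v=\gamma$, and put $\tau:=\sqrt{\mu_1/\mu_0}$. Consider the point of the segment with weight $\tau$ on the first endpoint $(X_0,y_0,S_0)$. At this point, $v^TXv$ and $v^TSv$ are at most
$$\gamma+17n(\tau\sqrt{\mu_0}+\sqrt{\mu_1})\le35n\tau\sqrt{\mu_0}.$$
Their product is at least $\theta\mu$, because $S\succeq\theta\mu X^{-1}$. On the other hand, (13) and $X_0\preceq nI$ give
$$n\mu\ge\tau\langle\bar X,S_0\rangle\ge\tau\theta\mu_0\langle\bar X,X_0^{-1}\rangle\ge\tau\theta\mu_0 .$$
Combining these estimates gives $\tau\ge1/T$.

For the last claim, apply this bound to a subpath from $\mu=1$ to $\mu=\gamma^2$ on which $\gamma^2\le\mu\le1$. $\square$

A small gap obstructs reading the rank from an approximate solution. The next theorem applies to every method of computing the rank.

**Theorem 3.7** *PosSLP reduces, by polynomial-time many-one reductions, to each of the following problems for benign $G\in\mathcal S^n$ with rational entries of $O(\log n)$ bits.*

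*(i) Given that $\operatorname{rank}\bar X\in\{n-3,n-2\}$, decide whether it equals $n-3$.*

*(ii) Given a position $(i,j)$ with $G_{ij}=0$ and $\bar X_{ij}\neq0$, decide whether $\bar X_{ij}>0$.*

**Proof.** Given a program of length $L$ and value $J$, take the circuit of Lemma 2.3. Its output satisfies
$$o_1=2J-1,\qquad 49o_1^2-o_2^2=49(4J-3).$$
Both integers are nonzero, and each is positive exactly when $J>0$. The condition of Proposition 3.4 holds with $k=2L+O(1)$.

The matrix (7) is constructed in polynomial time and has order between $L$ and $O(L^3)$. Its entries have $O(\log n)$ bits, since $K_\ell=O(L)$ and $t$ is fixed. Proposition 3.4 gives both reductions. $\square$

### 3.3 The Singular Convex Case

We now let $\mathcal Q$ in (1) be an orthogonal projector. Problem (1) then asks for a correlation matrix nearest to the affine space $G+\ker\mathcal Q$. The weighted problem in [12, Example 3.9] is of this type. If $\ker\mathcal Q\ne\{0\}$, the dual SSOSC fails by (R3), but the other three conditions may still hold.

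For $a\in\mathbb R^m$, define
$$\operatorname{Arw}(a):=\begin{bmatrix}1&a^T\\a&I\end{bmatrix},$$
with indices $0,\dots,m$. It is a correlation matrix exactly when $\|a\|\le1$.

**Lemma 3.8** *Let $(X,y,S)$ be the KKT triple of (2) for $G=\operatorname{Arw}(a)$, and put $R:=X-G$. If $\|a\|>1$, then $Se_0\ne0$, and $R_{0i}\ne0$ whenever $a_i\ne0$.*

**Proof.** The matrix $R\neq0$ is the off-diagonal part of $S$. Hence $\langle S,G\rangle=-\|R\|^2<0$. If $Se_0=0$, we would instead have $\langle S,G\rangle=\operatorname{Tr}S\ge0$. So $Se_0\neq0$.

Suppose $R_{0i}=0$. Let a prime denote the change of sign of row and column $i$. Then $X'\in\mathcal E$ and $\langle R,G'-G\rangle=0$, so
$$0\le\langle S,X'\rangle=\langle R,X'-X\rangle=\langle R,R'-R\rangle=-\tfrac12\|R'-R\|^2 .$$
Thus $SX'=0$ and $R'=R$. It follows that $0=S(X-X')e_i=S(G-G')e_i=2a_iSe_0$, so $a_i=0$. $\square$

**Theorem 3.9** *From a rational linear matrix inequality, one can construct in polynomial time a rational instance of (1), with $\mathcal Q$ an orthogonal projector, and a rational affine function $\Phi$, such that:*

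*(i) the KKT triple is unique and strongly regular, and it satisfies primal and dual nondegeneracy and the primal SSOSC;*

*(ii) the inequality is solvable if and only if $\Phi(\bar X)>0$.*

*Conversely, for rational instances with $\mathcal Q$ an orthogonal projector, deciding whether a rational affine function is positive at some solution reduces in polynomial time to SDP feasibility.*

**Proof.** *Step 1: normalization.* Let the given inequality be $L_0+\sum u_iL_i\succeq0$. By Lemma 2.2, we can compute a polynomially bounded $j$ such that, if the inequality is solvable, it has a solution with $\|u\|\le2^{2^j}$. Replace it by
$$r_jL_0+\sum u_i'L_i\succeq0,\qquad r_0\ge\tfrac12,\qquad\begin{bmatrix}r_{i+1}&r_i\\r_i&1\end{bmatrix}\succeq0\quad(0\le i<j).$$
Every solution has $r_j>0$ and yields a solution $u'/r_j$ of the original inequality. Conversely, $r_i=2^{-2^i}$ and $u'=r_ju$ give a solution with all coordinates in $[-1,1]$.

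After rescaling the variables and the matrix, we obtain an equivalent inequality $L(x)\succeq0$. If it is solvable, it has a solution with $\|x\|\le1/2$ and $L(x)\preceq I$. Put
$$C(x):=\begin{bmatrix}I&I-L(x)\\I-L(x)&I\end{bmatrix}.$$
This is a correlation matrix exactly when $0\preceq L(x)\preceq2I$.

The minimum $d_0:=\min_x\operatorname{dist}(C(x),\mathcal E)$ is attained, and it is positive if the inequality is unsolvable. Apply Lemma 2.2(ii) to $\|X-C(x)\|^2$ on the KKT set of this convex distance problem. We obtain a computable, polynomially bounded $k$ such that $d_0>0$ implies $d_0^2>2^{-2^k}$.

Increase $k$ if necessary so that Proposition 3.4 applies to $G_k$. A specified entry $\kappa$ of the nearest correlation matrix to $G_k$ then satisfies $0<\kappa\le2^{-2^k}$. Applying Lemma 2.2(ii) to the KKT system for $G_k$ gives $\kappa\ge2^{-2^{k'}}$, for a computable, polynomially bounded $k'$.

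*Step 2: the instance.* Introduce variables $\tau_1,\dots,\tau_m$, with $m$ to be chosen in Step 4, and set $\tau_{m+1}:=0$. Put
$$a^0:=(x,\tfrac12,1-\tau_1),\qquad a^i:=(\tau_i,1-\tau_{i+1})\quad(1\le i\le m),$$
$$Y(x,\tau):=C(x)\oplus\operatorname{Arw}(a^0)\oplus\dots\oplus\operatorname{Arw}(a^m).$$
Let $G:=Y(0,0)\oplus G_k$. Let $\mathcal Q$ be the orthogonal projector for which $G+\ker\mathcal Q$ is the set of all matrices $Y(x,\tau)\oplus G_k$.

Problem (1) is equivalent to minimizing $\|X-(Y(x,\tau)\oplus G_k)\|$ over $X\in\mathcal E$ and $(x,\tau)$. For fixed $(x,\tau)$, this is an instance of (2), and its KKT triple is obtained block by block. At a joint minimizer, that triple is a KKT triple of (1).

*Step 3: regularity.* The function $\operatorname{dist}(\operatorname{Arw}(a),\mathcal E)$ is convex, and it is even in each coordinate. So it is nondecreasing in the modulus of each coordinate. Projecting $\tau_i$ onto $[0,1]$ increases neither $|\tau_i|$ nor $|1-\tau_i|$. We may therefore choose a minimizer with $\tau\in[0,1]^m$.

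Call block $i$ *violated* if $\|a^i\|>1$. This is equivalent to its residual $R^i$ being nonzero. Stationarity in $\tau_i$ reads
$$R^i_{0,1}=R^{i-1}_{0,\mathrm{last}}\qquad(1\le i\le m). \tag{14}$$
If a block $i\ge1$ is violated, both coordinates of $a^i\in[0,1]^2$ are nonzero. By Lemma 3.8 and (14), its neighboring arrow blocks are violated too.

Suppose no block $i\ge1$ is violated. Then $\tau_m=0$, and successively $\tau_{m-1}=\dots=\tau_1=0$. So block $0$ is violated and its last coordinate is $1$. By Lemma 3.8 and (14), block $1$ is violated, a contradiction. Hence all blocks $0,\dots,m$ are violated.

Now let $H\in\ker\mathcal Q$ satisfy $\bar SH=0$. Its $i$th arrow block is $e_0f^T+fe_0^T$, where $f_0=0$ and the other entries of $f$ form the increment of $a^i$. Let $S^i$ be the corresponding block of $\bar S$. Applying $S^i(e_0f^T+fe_0^T)=0$ to $f$ gives $\|f\|^2S^ie_0=0$. By Lemma 3.8, $f=0$.

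Every variable occurs in some $a^i$, so $H=0$. Part (i) follows from (R1) and (R2).

*Step 4: the affine function.* Let $X_1$, $S_1$ and $R_1$ be the principal blocks of $\bar X$, $\bar S$ and $\mathcal Q(\bar X-G)$ that correspond to $Y$. Put $\lambda:=-\langle R_1,Y(0,0)\rangle$. At the minimizer, $R_1=X_1-Y(x,\tau)$ is orthogonal to the linear part of $Y$, and it is the off-diagonal part of $S_1$. Hence
$$\lambda=-\langle R_1,X_1-R_1\rangle=\operatorname{Tr}S_1+\|R_1\|^2,$$
and so
$$\|R_1\|^2\le\lambda\le\|Y(0,0)\|\,\|R_1\|.$$
Both $\kappa$ and $\lambda$ are values at $\bar X$ of explicit rational affine functions. Let $\Phi$ be their difference, so that $\Phi(\bar X)=\kappa-\lambda$.

If the inequality is unsolvable, then $\lambda\ge d_0^2>\kappa$.

If it is solvable, take $x$ as in Step 1 and $\tau_i:=2^{-2^{i-1}}$. Every block of $Y(x,\tau)$ except the last is then a correlation matrix. The last is within $\sqrt2\,\tau_m$ of $\operatorname{Arw}(0,1)$. Thus
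$$\lambda\le\sqrt2\,\|Y(0,0)\|\,2^{-2^{m-1}}.$$
Since $\|Y(0,0)\|^2$ grows only linearly in $m$, a polynomially bounded $m$ makes $\lambda<2^{-2^{k'}}\le\kappa$. This proves (ii).

*Step 5: the converse.* Under the linear equations and the semidefinite constraints in (3), the condition $XS=0$ is equivalent to
$$\|\mathcal Q(X-G)\|^2+\langle\mathcal Q(X-G),G\rangle-e^Ty\le0 .$$
A Schur complement turns this into a rational linear matrix inequality. The condition $\Phi(X)>0$ holds exactly when $\begin{bmatrix}\Phi(X)&1\\1&u\end{bmatrix}\succeq0$ for some $u$. $\square$

Unlike Theorems 3.5(i) and 3.7, this theorem asserts no uniform bound on the inverse generalized Jacobians.

## 4 Comparison with QP and Linear SDP

Consider first a rational convex quadratic program (QP) with a unique KKT triple. That triple has polynomial bit length and can be found in polynomial time [6]. Its nonzero slacks and multipliers are at least $2^{-p}$ in modulus, with $p$ polynomial in the input size, and its active set is computable in polynomial time.

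The same is true of (2) with the diagonal constraint removed. The solution is then $\Pi(G)$, and its rank is found by symmetric Gaussian elimination. The characteristic polynomial bounds the nonzero eigenvalues of $G$ away from zero by $2^{-p}$. Theorems 3.5 and 3.7 thus arise from adding $n$ equations that are nondegenerate at every feasible point.

For linear SDP, Mohammad-Nezhad and Terlaky [9] used root bounds to give a doubly exponentially small lower bound on a condition number that governs identification of the optimal partition. Theorem 3.5(ii) uses the same kind of tool. Writing $X$ as a polynomial in $Z$ reduces the number of variables from order $n^2$ to $2n$, and this brings the bound close to our examples.

Tarasov and Vyalyi [16] evaluate monotone circuits by chains of convex inequalities and compare two values through Ramana's dual [14]. Problem (2) leaves no freedom to choose such inequalities. In our construction, signed multiplication comes from the identity $\chi_1\circ\chi_2=\chi_3$ inside a single eigenvector. The repeated squaring in Sections 3.1 and 3.3 is the idea behind Khachiyan's example. For recent complexity upper bounds relevant to SDP feasibility, see Meiburg [7].

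## 5 Conclusion

The four regularity conditions of the nearest correlation matrix problem control the sensitivity of its solution. They do not prevent a doubly exponentially small complementarity gap or PosSLP-hardness of the rank. This remains so with short data, strict complementarity and uniformly conditioned generalized Jacobians. When the quadratic term may be an orthogonal projector, strongly regular instances already contain the full difficulty of SDP feasibility.

For entries of $O(\log n)$ bits, the worst value of $\log\log(1/\operatorname{gap}(G))$ lies between $\Omega(n)$ and $O(n\log n)$. We have not determined its exact order.

## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P.B. Miltersen, *On the complexity of numerical analysis*, SIAM J. Comput. 38 (2009), pp. 1987–2006.

[2] S. Basu and M.-F. Roy, *Bounding the radii of balls meeting every connected component of semi-algebraic sets*, J. Symbolic Comput. 45 (2010), pp. 1270–1279.

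[3] Z.X. Chan and D. Sun, *Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming*, SIAM J. Optim. 19 (2008), pp. 370–396.

[4] M.K. de Carli Silva and L. Tunçel, *Strict complementarity in semidefinite optimization with elliptopes including the MaxCut SDP*, SIAM J. Optim. 29 (2019), pp. 2650–2676.

[5] N.J. Higham, *Computing the nearest correlation matrix – a problem from finance*, IMA J. Numer. Anal. 22 (2002), pp. 329–343.

[6] M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan, *The polynomial solvability of convex quadratic programming*, USSR Comput. Math. Math. Phys. 20 (1980), pp. 223–228.

[7] A. Meiburg, $\exists\mathbb R\subseteq\mathsf{CH}$, arXiv:2610.10514, 2026.

[8] T. Miltzow and R.F. Schmiermann, *On classifying continuous constraint satisfaction problems*, Proc. 62nd IEEE Symposium on Foundations of Computer Science (FOCS 2021).

[9] A. Mohammad-Nezhad and T. Terlaky, *On the identification of the optimal partition for semidefinite optimization*, INFOR 58 (2020), pp. 225–263.

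[10] R.D.C. Monteiro and S.J. Wright, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Comput. Optim. Appl. 3 (1994), pp. 131–155.

[11] L. Porkolab and L. Khachiyan, *On the complexity of semidefinite programs*, J. Global Optim. 10 (1997), pp. 351–365.

[12] H. Qi, *Local duality of nonlinear semidefinite programming*, Math. Oper. Res. 34 (2009), pp. 124–141. Statement numbers refer to the manuscript of January 6, 2008.

[13] H. Qi and D. Sun, *A quadratically convergent Newton method for computing the nearest correlation matrix*, SIAM J. Matrix Anal. Appl. 28 (2006), pp. 360–385.

[14] M.V. Ramana, *An exact duality theory for semidefinite programming and its complexity implications*, Math. Programming 77 (1997), pp. 129–162.

[15] D. Sun, *The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications*, Math. Oper. Res. 31 (2006), pp. 761–776.

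[16] S.P. Tarasov and M.N. Vyalyi, *Semidefinite programming and arithmetic circuit evaluation*, Discrete Appl. Math. 156 (2008), pp. 2070–2078.

[17] K.C. Toh, *An inexact primal-dual path following algorithm for convex quadratic SDP*, Math. Programming 112 (2008), pp. 221–254.

[18] K.C. Toh, R.H. Tütüncü and M.J. Todd, *Inexact primal-dual path-following algorithms for a special class of convex quadratic SDP and related problems*, Pacific J. Optim. 3 (2007), pp. 135–164.
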